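\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unbiased Smoothness-weighted Adversarial Training for Multiple Perturbations with Tight Bounds on the Cost of Stability}
\author{Claude}
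\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training for multiple perturbations (ATMP) minimizes the average of $P$ adversarial losses whose smoothness constants $\beta_1,\dots,\beta_P$ may differ widely. For convex losses, Xiao et al.\ (2022) showed that one step size per attack lets uniformly stable training proceed at a speed set by the harmonic mean of the $\beta_p$, rather than the arithmetic mean. Their optimization bound, however, contains a bias that does not vanish. We give an algorithm with the same generalization and optimization bounds, no bias, and no restriction on the step sizes. We then determine the number of attack calls that such guarantees require, up to logarithmic factors and for all $\beta_1,\dots,\beta_P$. The answer is governed by the power mean $\beta_{[1/3]}=(\frac1P\sum_p\beta_p^{1/3})^3$. With $n$ examples, optimization error and uniform stability of order $n^{-1/2}$ take $\widetilde\Theta(n+n^{3/4}\beta_{[1/3]}^{1/2})$ calls, until some attack is so rough that its smoothness no longer helps. The lower bound holds for every randomized first-order algorithm. To our knowledge it is new even for a single smooth loss.
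\end{abstract}

\section{Introduction}
Adversarial training \citep{madry} protects a model against the perturbations it is trained on, but often not against others. Adversarial training for multiple perturbations (ATMP) therefore uses several attacks at once \citep{tramer,maini}. A standard objective is the average $R_S=\frac1P\sum_pR_S^p$ of the empirical risks under $P$ attacks.

\citet{xiao} observed that these risks have different smoothness constants $\beta_p$. They proposed the smoothness-weighted update
\begin{equation}\label{eq:source}
\theta^{t+1}=\theta^t-\frac1P\sum_{p=1}^P\alpha_p\nabla R_S^p(\theta^t),\qquad \alpha_p\le 1/\beta_p .
\end{equation}
Write $\alpha_{sw}=\frac1P\sum_p\alpha_p$. For convex $L$-Lipschitz losses, $n$ examples, $T$ steps and initial distance $D$, their main result (Theorems 5.2 and 5.3 there) bounds the generalization and optimization errors by
\begin{equation}\label{eq:sourcebound}
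\Egen\le\frac{2L^2T\alpha_{sw}}{n},\qquad
\Eopt\le\frac{D^2+L^2T\alpha_{sw}^2}{2T\alpha_{sw}}+\underbrace{B\frac{\sum_p|\alpha_{sw}-\alpha_p|}{\alpha_{sw}}}_{\text{bias}},
\end{equation}
where $B$ bounds the loss gaps. The first inequality is a uniform stability bound. The benefit of \eqref{eq:source} is that $1/\alpha_{sw}$ can be as small as the harmonic mean of the $\beta_p$.

Two issues remain. First, the bias decreases with neither $T$ nor $n$, and it is large exactly when unequal step sizes make a difference. Second, the result does not say whether its dependence on smoothness belongs to the algorithm or to the problem. We therefore ask:
\begin{center}
\emph{Given $\beta_1,\dots,\beta_P$, how many attack calls does stable and unbiased ATMP need?}
\end{center}
We answer this up to logarithmic factors. Let $\beta_{[a]}=(\frac1P\sum_p\beta_p^a)^{1/a}$, so that $\beta_{[-1]}\le\beta_{[1/3]}\le\beta_{[1/2]}\le\beta_{[1]}$. Table~\ref{tab} compares the answer with earlier results.

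\begin{table}[htbp]
\centering
\caption{Attack calls for optimization error and uniform stability $O(n^{-1/2})$, with $L=D=1$ and logarithms omitted. The last row assumes $n\ge(800P)^2$ and $\beta_{[1/3]}\le n^{5/2}/P^4$. Corollary~\ref{cor} covers all $\beta_p$.}
\label{tab}
\begin{tabular}{l|l}
\hline
Method & Calls\\ \hline
SGD on the average loss \citep{hardt} & $P(n+\sqrt n\,\beta_{[1]})$\\
Smoothness-weighted SGD \citep{xiao} & $P(n+\sqrt n\,\beta_{[-1]})$, but biased\\
Methods ignoring smoothness \citep{bassily20,xiao24} & $n^2$\\
Stable acceleration \citep{attia} & $P(n+n^{5/4}\beta_{[1]}^{1/2})$\\
Regularization with the solver of \citet{jin} & $n+n^{3/4}\beta_{[1/2]}^{1/2}$\\ \hline
Upper bound (Theorem~\ref{thm:upper}) & $n+n^{3/4}\beta_{[1/3]}^{1/2}$\\
Lower bound for all algorithms (Theorem~\ref{thm:lower}) & $n+n^{3/4}\beta_{[1/3]}^{1/2}$\\ \hline
\end{tabular}
\end{table}

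The paper makes three contributions.
\begin{enumerate}
\item We obtain \eqref{eq:sourcebound} without the bias and without the condition $\alpha_p\le1/\beta_p$. The constants are arbitrarily close to the original ones (Theorems~\ref{thm:gen} and~\ref{thm:opt}).
\item We choose the step sizes to minimize the number of calls (Theorem~\ref{thm:upper}). A rough attack should be used \emph{less often and with a larger step}, growing like $\beta_p^{1/3}$. This reverses the ordering in \eqref{eq:source}.
\item We prove a matching lower bound for all randomized first-order algorithms (Theorem~\ref{thm:lower}). This is our main technical result. In particular, no method can remove the bias at the cost suggested by the harmonic mean.
\end{enumerate}

\section{Related Work}

\paragraph{Uniformly stable optimization}
Uniform stability is due to \citet{bousquet}, and \citet{hardt} established it for SGD on smooth convex losses. \citet{chen} studied its trade-off with optimization error, and \citet{attia} attained that trade-off at a nearly optimal accelerated rate. Without smoothness, $O(n^2)$ gradients suffice \citep{bassily20}; \citet{xiao24} give a method of this cost for adversarial training.

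The best earlier bound we can assemble for our problem is the fifth row of Table~\ref{tab}. One assigns a random attack to each example, adds a quadratic regularizer of strength $n^{-1/2}$, and solves the resulting finite sum accurately with the method of \citet{jin}. Our upper bound agrees with this when the $\beta_p$ are equal, and improves on it by a factor of up to $\sqrt P$ otherwise.

\paragraph{Proximal updates}
The components of our algorithm are known. Proximal steps and Moreau envelopes were used for stability by \citet{hardt}, \citet{bassily19} and \citet{yuan}. Proximal steps with non-uniform sampling were analyzed by \citet{richtarik}. Correcting an inexact proximal point by a gradient step is due to \citet{solodov}. Our treatment of very rough attacks follows \citet{bassily20}, including the observation that two runs agree until the replaced example is drawn.

\paragraph{Lower bounds}
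Finite-sum lower bounds \citep{woodworth} cannot give our result: without the stability requirement, SGD reaches error $O(n^{-1/2})$ in $n$ calls whatever the smoothness. \citet{bassily20} proved stability lower bounds for GD and SGD on non-smooth losses. \citet{ahn} proved related bounds for reproducibility under inexact oracles, and \citet{menart} proved gradient lower bounds under differential privacy.

From \citet{bassily20} and \citet{ahn} we take the idea that a maximum of nearly orthogonal pieces leaves a trace of the observed pieces in the output. We also use hidden directions \citep{nemirovski,woodworth}, local smoothing of a hard instance \citep{guzman}, and the Poisson form of the Gumbel-max trick \citep{maddison}. What we add is a way to make the observed pieces depend on individual examples, for every algorithm and at the least possible smoothness constant.

\section{Preliminaries of Adversarial Training for Multiple Perturbations}
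Let $g(\theta,z)$ be the standard loss and $\mathcal B_p(z)$ the perturbation set of attack $p\in[P]$. The adversarial loss is $h^p(\theta,z)=\max_{z'\in\mathcal B_p(z)}g(\theta,z')$. For a dataset $S=(z_1,\dots,z_n)$ and a distribution $\mathcal D$, let
\[
R_S(\theta)=\frac1{nP}\sum_{i=1}^n\sum_{p=1}^Ph^p(\theta,z_i),\qquad
R_{\mathcal D}(\theta)=\frac1P\sum_{p=1}^P\E_{z\sim\mathcal D}h^p(\theta,z).
\]
Parameters lie in a closed convex set $\Theta\subseteq\R^d$, possibly $\R^d$ itself, with Euclidean projection $\Pi$ and initial point $\theta^0\in\Theta$. We use only the following properties, which are those behind \eqref{eq:sourcebound}.

\begin{assumption}\label{ass}
For all $p$ and $z$, the function $h^p(\cdot,z):\R^d\to\R$ is convex and $L$-Lipschitz, and its gradient is $\beta_p$-Lipschitz. The attacks are ordered so that $\infty\ge\beta_1\ge\dots\ge\beta_P\ge0$. If $\beta_p=\infty$, no smoothness is assumed and $\nabla h^p$ is a fixed choice of subgradient.
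\end{assumption}

\paragraph{Attack calls}
A \emph{call} submits $(\theta,i,p)\in\R^d\times[n]\times[P]$ and receives $h^p(\theta,z_i)$ and $\nabla h^p(\theta,z_i)$. An algorithm $A$ knows $\Theta$ and the problem constants, accesses the losses only through calls, and returns $A(S)\in\Theta$. It may be any measurable, adaptive, randomized procedure.

\paragraph{Stability and optimization error}
Write $S\simeq S'$ if the datasets differ in at most one example. With expectations over the algorithm, define
\begin{align*}
\gamma&=\sup_{S\simeq S',\,z,\,p}\big|\E h^p(A(S),z)-\E h^p(A(S'),z)\big|,\\
\Eopt&=\sup_S\Big\{\E R_S(A(S))-\min_{\theta\in\Theta,\ \|\theta-\theta^0\|\le D}R_S(\theta)\Big\}.
\end{align*}
The expected generalization gap of each attack is at most $\gamma$ in absolute value \citep[Theorem 2.2]{hardt}. Hence so is $\Egen=\E_{S\sim\mathcal D^n,A}[R_{\mathcal D}(A(S))-R_S(A(S))]$.

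\section{Smoothness Analysis}

\paragraph{Case study: linear losses}
Linear losses satisfy Assumption~\ref{ass} for every choice of the $\beta_p$. They show that the bias in \eqref{eq:sourcebound} is real. They also identify the best stability one can hope for, in a version of the trade-off of \citet{chen}.

\begin{proposition}\label{prop}
Let $\Theta=[-D,D]$ and $\theta^0=0$.
\begin{enumerate}
\item If $P=2$ and $\alpha_2>2\alpha_1$, there are linear losses on which the projected update \eqref{eq:source} converges to a point with optimization error $LD/2$.
\item Let $1/n\le\eps\le1/4$. Any algorithm with $\Eopt\le\eps LD$ on the class of linear losses has $\gamma\ge0.3\,LD/(n\eps)$ on that class.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{a:prop}. In view of part 2, we say that an algorithm is \emph{$(\eps,K)$-stable} if, for all losses satisfying Assumption~\ref{ass},
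\begin{equation}\label{eq:goal}
\Eopt\le\eps LD\qquad\text{and}\qquad\gamma\le K\frac{LD}{n\eps}.
\end{equation}
Without the bias, \eqref{eq:sourcebound} would give \eqref{eq:goal} with $K=2$ when $T\alpha_{sw}=D/(L\eps)$ and $\alpha_{sw}\le\eps D/L$.

\paragraph{General convex losses}
Let $b_p=\beta_pD/L$ and $\Lambda_r=\frac1P\sum_{p>r}b_p^{1/3}$. The cost of \eqref{eq:goal} will turn out to be
\begin{equation}\label{eq:C}
\cC(\eps)=\frac1{\eps^2}+\min_{0\le r\le P}\bigg\{\Big(\frac{\Lambda_r}{\eps}\Big)^{3/2}+\Big(\frac rP\Big)^2\frac1{\eps^4}\bigg\}.
\end{equation}
Here $r$ counts the attacks whose smoothness is ignored. If $\beta_{[1/3]}D/L\le P^{-4}\eps^{-5}$, the minimum is attained at $r=0$, and
\begin{equation}\label{eq:Csmooth}
\cC(\eps)=\eps^{-2}+\eps^{-3/2}\sqrt{\beta_{[1/3]}D/L}.
\end{equation}
The next lemma shows that one group of attacks accounts for nearly all of the second term of \eqref{eq:C}.

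\begin{lemma}\label{lem:group}
Let $V=\max_{1\le r\le P}\min\{\sqrt{b_r}\,(r/(P\eps))^{3/2},\ (r/P)^2\eps^{-4}\}$. Then $\cC(\eps)\le\eps^{-2}+2(1+\ln P)^{3/2}V$.
\end{lemma}
The proof is in Appendix~\ref{a:group}.

\section{Stability-based Excess Risk Analysis}

\paragraph{Risk decomposition}
Suppose $\theta^*$ minimizes $R_{\mathcal D}$ over $\Theta$ and $\|\theta^*-\theta^0\|\le D$. Since $\E R_S(\theta^*)=R_{\mathcal D}(\theta^*)$,
\[
\E R_{\mathcal D}(A(S))-R_{\mathcal D}(\theta^*)\le\Egen+\Eopt\le\gamma+\Eopt .
\]
Under \eqref{eq:goal} with constant $K$, this bound has its best order $LD/\sqrt n$ at $\eps=n^{-1/2}$. The range of interest is therefore $\eps\ge n^{-1/2}$.

\subsection{Unbiased Smoothness-weighted Adversarial Training}
We change \eqref{eq:source} in two ways. Attack $p$ is drawn with probability proportional to $1/\alpha_p$, which removes the bias. Each gradient step is also replaced by an update that is almost non-expansive at any step size.

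Fix a tolerance $\omega\in(0,1]$, and write $h=h^p(\cdot,z)$ and $\alpha=\alpha_p$. We use two deterministic update rules $G=G^p_z$.
\begin{itemize}
\item \emph{Look-ahead rule}, for $\beta_p<\infty$. Let $y^*=\arg\min_{y\in\Theta}\{h(y)+\|y-\theta\|^2/(2\alpha)\}$. Use accelerated gradient descent to find $y$ with $\|y-y^*\|\le\omega\alpha L/(1+\alpha\beta_p)$. Return $G(\theta)=\Pi(\theta-\alpha\nabla h(y))$.
\item \emph{Split rule} with $k$ parts. Starting at $\theta$, take $k$ projected subgradient steps on $h$ of size $\alpha/k$. Return the last point.
\end{itemize}

\paragraph{Properties of update rules}
Both rules make about the same progress as a gradient step of size $\alpha$.

\begin{lemma}[Almost non-expansive]\label{lem:update}
Under Assumption~\ref{ass}, the following hold for all $\theta,\theta'\in\Theta$.
\begin{enumerate}
\item Both rules satisfy $\|G(\theta)-\theta\|\le\alpha L$ and
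\[
\|G(\theta)-\theta'\|^2\le\|\theta-\theta'\|^2-2\alpha\big(h(\theta)-h(\theta')\big)+(1+4\omega)\alpha^2L^2 .
\]
\item The look-ahead rule satisfies $\|G(\theta)-G(\theta')\|\le\|\theta-\theta'\|+2\omega\alpha L$. It can be run with $1+\lceil\sqrt\kappa\ln(2\kappa^2/\omega^2)\rceil$ calls, where $\kappa=1+\alpha\beta_p$.
\item The split rule satisfies $\|G(\theta)-G(\theta')\|^2\le\|\theta-\theta'\|^2+4\alpha^2L^2/k$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{a:update}.

\begin{algorithm}[htbp]
\caption{Unbiased Smoothness-weighted ATMP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} step sizes $\alpha_1,\dots,\alpha_P>0$, number of updates $N$, $\eta\in(0,1]$, and $r\in\{0,\dots,P\}$ such that $\beta_p<\infty$ for $p>r$.
\STATE Set $\alpha_h=P/\sum_p\alpha_p^{-1}$, \ $\pi_p=\alpha_h/(P\alpha_p)$, \ $\tau=N\alpha_h$, \ $\omega=\eta/N$.
\STATE For $p>r$, use the look-ahead rule. For $p\le r$, use the split rule with $k_p=\lceil r\alpha_p/(P\omega^2\tau)\rceil$ parts.
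\FOR{$t=0$ to $N-1$}
\STATE Draw $p_t\sim\pi$ and a uniform $i_t\in[n]$, independently.
\STATE $\theta^{t+1}=G^{p_t}_{z_{i_t}}(\theta^t)$.
\ENDFOR
\STATE \textbf{Return} $\frac1N\sum_{t=0}^{N-1}\theta^t$.
\end{algorithmic}
\end{algorithm}

The expected sum of the step sizes in Algorithm~\ref{alg} is $\tau$. To compare with \eqref{eq:sourcebound}, we define $T$ by $T\alpha_{sw}=\tau$.

\begin{theorem}[Generalization bound for arbitrary step sizes]\label{thm:gen}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
\[
|\Egen|\le\gamma\le L\sup_{S\simeq S'}\E\|A(S)-A(S')\|\le(1+2\eta)\frac{2L^2T\alpha_{sw}}{n},
\]
where the two runs share their random draws.
\end{theorem}

\begin{theorem}[Optimization bound without bias]\label{thm:opt}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
\[
\Eopt\le\frac{D^2+(1+4\eta/N)L^2T\alpha_{sw}^2}{2T\alpha_{sw}} .
\]
\end{theorem}
The proofs are in Appendices~\ref{a:gen} and~\ref{a:opt}. Smoothness appears in neither bound. It affects only the number of calls, which is no longer simply $P$ per step.

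\subsection{Proposed Method}
Attack $p$ is drawn $\tau/(P\alpha_p)$ times on average, and a look-ahead update costs about $\sqrt{1+\alpha_p\beta_p}$ calls. The part of the cost that depends on smoothness is thus proportional to $\sum_p\sqrt{\beta_p/\alpha_p}$. Both error bounds depend only on $\tau$ and $\alpha_{sw}$. With these fixed, that sum is minimized by $\alpha_p\propto\beta_p^{1/3}$. We add a constant to every step size to keep $N$ of order $\eps^{-2}$.

\begin{theorem}[Upper bound on attack calls]\label{thm:upper}
Let $0<\eps\le1$ and let $r$ attain the minimum in \eqref{eq:C}. Run Algorithm~\ref{alg} with $\eta=1/4$, $N=\lceil D/(L\eps\alpha_h)\rceil$ and
\[
\alpha_p=\frac{\eps D}{4L}\quad(p\le r),\qquad
\alpha_p=\frac{\eps D}{4L}\Big(1+\frac{b_p^{1/3}}{\Lambda_r}\Big)\quad(p>r),
\]
where $0/0=0$. The algorithm is $(\eps,5)$-stable and makes $O(\cC(\eps)\ln(2P/\eps))$ calls in expectation. For $\eps=n^{-1/2}$, its excess risk is at most $6LD/\sqrt n$.
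\end{theorem}
The proof is in Appendix~\ref{a:upper}.

\section{Lower Bound}
Let $\Theta$ be the ball of radius $D$ around $\theta^0$. Let $\cT_K(\eps)$ be the least integer such that, in every dimension, some $(\eps,K)$-stable algorithm makes at most that many calls on every run.

\begin{theorem}[Lower bound on attack calls]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $K\ge1$, all $n^{-1/2}\le\eps\le1/(800P)$ and all $r\in[P]$,
\[
\cT_K(\eps)\ge c\bigg(\frac1{\eps^2}+\min\bigg\{\frac{\sqrt{b_r}}{K}\Big(\frac{r}{P\eps}\Big)^{3/2},\ \frac1{K^2}\Big(\frac rP\Big)^2\frac1{\eps^4}\bigg\}\bigg).
\]
\end{theorem}

\begin{corollary}[Tight complexity]\label{cor}
There are absolute constants $c,C>0$ such that, for all $K\ge20$, all $n^{-1/2}\le\eps\le1/(800P)$ and all $\beta_1,\dots,\beta_P$,
\[
\frac{c\,\cC(\eps)}{K^2(1+\ln P)^{3/2}}\le\cT_K(\eps)\le C\,\cC(\eps)\ln\frac1\eps .
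\]
\end{corollary}
The proofs are in Appendices~\ref{a:lower} and~\ref{a:cor}.

\paragraph{Consequences}
Take $L=D=1$, $\eps=n^{-1/2}$ and $K$ constant. A nearly linear number of calls suffices if and only if $\beta_{[1/3]}=\widetilde O(\sqrt n)$. For $P=1$, this is the condition under which the step size $n^{-1/2}$ is admissible in \citet{hardt}. Up to logarithms, their condition is therefore necessary for every algorithm of nearly linear cost. For $P=2$ and $(\beta_1,\beta_2)=(n,1)$, the harmonic mean is below $2$, yet $\Omega(n^{5/4})$ calls are required.

\paragraph{Idea of the proof}
Each group of examples reveals a hidden direction, which we call its key. To be accurate, the algorithm must also move along other hidden directions $u_s$. It sees these only through vectors $u_s+\sigma w_j$, so if it sees few of them, its output has a substantial component along the $w_j$.

Each $w_j$ is attached to a set of keys, and only those attached to many keys can be seen. If a group is altered so that its key stays hidden, only a small fraction of the component lies along the $w_j$ attached to that key. A convex test loss detects the difference.

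Smoothness is the main obstacle, because one gradient of a smoothed maximum can average many pieces. We prevent this by giving the pieces random offsets from a Poisson process. Then $k$ adaptive calls expose only $O(k)$ pieces in expectation.

\paragraph{Discussion: scope of the result}
The lower bound concerns the pair of guarantees \eqref{eq:goal}. Small excess risk alone can be had from one-pass SGD, without uniform stability. The hard losses are high-dimensional and satisfy Assumption~\ref{ass}; we do not claim that they arise from a single $g$ and prescribed norm balls. If stability is required only for the average loss $\frac1P\sum_ph^p$, the same proof gives Theorem~\ref{thm:lower} with $PK$ in place of $K$. For a fixed number of attacks, this changes only the constant.

\section{Conclusion}
The bias of smoothness-weighted ATMP can be removed, together with its restriction on step sizes. Up to logarithms, the cost of stable and unbiased training is \eqref{eq:C}, which depends on the smooth attacks through their power mean of order $1/3$. The exact logarithmic factors and the optimal dependence on a growing $K$ remain open.

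\appendix
\section{Proofs of the Theorems}

\subsection{Proof of Proposition~\ref{prop}}\label{a:prop}
For part 1, take $h^1=L\theta$ and $h^2=-L\theta/2$. Each update moves right by $L(\alpha_2-2\alpha_1)/4$ until it reaches $D$. But $R_S=L\theta/4$ is minimized at $-D$.

For part 2, let $m=\lceil4\eps n\rceil\le\min\{n,5\eps n\}$. Let $S_\pm$ consist of $m$ examples with loss $\pm L\theta$ for every attack, followed by examples with zero loss. Accuracy forces $\E A(S_+)\le-3D/4$ and $\E A(S_-)\ge3D/4$. Replacing the $m$ examples one at a time and testing with $L\theta$ gives $m\gamma\ge3LD/2$.\qed

\subsection{Proof of Lemma~\ref{lem:group}}\label{a:group}
Let $r\in\{0,\dots,P\}$ be the largest index with $(r/P)^2\eps^{-4}\le V$. For $p>r$, the definition of $V$ forces $\sqrt{b_p}\,(p/(P\eps))^{3/2}\le V$, that is, $b_p^{1/3}\le V^{2/3}P\eps/p$. Summing gives $\Lambda_r\le V^{2/3}\eps(1+\ln P)$. Use this $r$ in \eqref{eq:C}.\qed

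\subsection{Proof of Lemma~\ref{lem:update}}\label{a:update}
The bound $\|G(\theta)-\theta\|\le\alpha L$ holds because $\Pi$ is non-expansive and subgradients have norm at most $L$.

\paragraph{Case 1: the look-ahead rule}
Optimality gives $y^*=\Pi(\theta-\alpha\nabla h(y^*))$. Hence $\theta^+=G(\theta)$ satisfies $\|\theta^+-y^*\|\le\alpha\beta_p\|y-y^*\|$. Both $\|\theta^+-y^*\|$ and $\|\theta^+-y\|$ are therefore at most $\omega\alpha L$. The proximal map $\theta\mapsto y^*$ is non-expansive, which gives the inequality in part 2.

By the projection inequality,
\[
\|\theta^+-\theta'\|^2\le\|\theta-\theta'\|^2-\|\theta^+-\theta\|^2-2\alpha\ip{\nabla h(y)}{\theta^+-\theta'}.
\]
By convexity and the Lipschitz property,
\[
\ip{\nabla h(y)}{\theta^+-\theta'}\ge h(y)-h(\theta')-L\|\theta^+-y\|\ge h(\theta)-h(\theta')-L\|\theta^+-\theta\|-2\omega\alpha L^2 .
\]
Part 1 follows from $2\alpha La-a^2\le\alpha^2L^2$ with $a=\|\theta^+-\theta\|$.

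For the cost we use the following guarantee \citep[Theorem 10.42]{beck}. If $F$ is $\mu$-strongly convex and $\kappa\mu$-smooth with minimizer $y^*$ over $\Theta$, then $l$ accelerated projected gradient steps give
\[
F(y_l)-F(y^*)\le(1-\kappa^{-1/2})^l\Big(F(y_0)-F(y^*)+\frac\mu2\|y_0-y^*\|^2\Big).
\]
Take $F=h+\|\cdot-\theta\|^2/(2\alpha)$, $\mu=1/\alpha$ and $y_0=\theta$. Then $F(y_0)-F(y^*)\le\alpha L^2/2$ and $\|y_0-y^*\|\le\alpha L$. Strong convexity gives $\|y_l-y^*\|^2\le2\alpha^2L^2e^{-l/\sqrt\kappa}$, which yields the stated number of calls.

\paragraph{Case 2: the split rule}
Let $a=\alpha/k$, and let $y_0=\theta,y_1,\dots,y_k$ be the inner iterates. Since $h(y_l)\ge h(\theta)-laL^2$,
\[
\|y_{l+1}-\theta'\|^2\le\|y_l-\theta'\|^2-2a\big(h(\theta)-h(\theta')\big)+(2l+1)a^2L^2 .
\]
Summing over $0\le l<k$ proves part 1. By monotonicity of subgradients, one inner step increases the squared distance between two runs by at most $4a^2L^2$. This proves part 3.\qed

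\subsection{Proof of Theorem~\ref{thm:gen}}\label{a:gen}
Let $S$ and $S'$ differ at index $i$, and let $\delta_t$ be the distance between the two iterates at time $t$. Let $E$ be the event that $i_t=i$ for some $t$. It has probability at most $N/n$ and is independent of $(p_t)$. Outside $E$ the runs coincide.

If $i_t=i$, then $\delta_{t+1}\le\delta_t+2L\alpha_{p_t}$ by part 1 of Lemma~\ref{lem:update}. Otherwise part 2 or part 3 applies. For $a,b,c\ge0$ we have $((a+\sqrt b)^2+c)^{1/2}\le a+\sqrt{b+c}$. Induction therefore gives
\[
\max_t\delta_t\le2L\sum_t\alpha_{p_t}\mathbf 1\{i_t=i\}+\mathbf 1_E\bigg[2\omega L\sum_t\alpha_{p_t}+2L\Big(\sum_{t:\,p_t\le r}\frac{\alpha_{p_t}^2}{k_{p_t}}\Big)^{1/2}\bigg].
\]
Since $N\pi_p\alpha_p=\tau/P$, we have
\[
\E\sum_t\alpha_{p_t}=\tau,\qquad
\E\sum_{t:\,p_t\le r}\frac{\alpha_{p_t}^2}{k_{p_t}}=\frac\tau P\sum_{p\le r}\frac{\alpha_p}{k_p}\le\omega^2\tau^2 .
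\]
By Jensen's inequality, $\E\max_t\delta_t\le2L\tau/n+4(N/n)\omega L\tau=(1+2\eta)2L\tau/n$. The same bound holds for the averaged iterates. The Lipschitz property completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{a:opt}
For every fixed $\theta$,
\[
\E\big[\alpha_{p_t}h^{p_t}(\theta,z_{i_t})\big]=\alpha_hR_S(\theta),\qquad\E\alpha_{p_t}^2=\alpha_h\alpha_{sw}.
\]
Fix $\theta'\in\Theta$ with $\|\theta'-\theta^0\|\le D$. The draw $(p_t,i_t)$ is independent of $\theta^t$, so part 1 of Lemma~\ref{lem:update} gives
\[
\E\|\theta^{t+1}-\theta'\|^2\le\E\|\theta^t-\theta'\|^2-2\alpha_h\E[R_S(\theta^t)-R_S(\theta')]+(1+4\omega)L^2\alpha_h\alpha_{sw}.
\]
Sum over $t$, divide by $2\tau$, and use convexity. This gives $\Eopt\le D^2/(2\tau)+(1+4\omega)L^2\alpha_{sw}/2$, which is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{a:upper}
The step sizes satisfy $\eps D/(4L)\le\alpha_h\le\alpha_{sw}\le\eps D/(2L)$. Hence $N\le5\eps^{-2}$ and $D/(L\eps)\le\tau\le3D/(2L\eps)$. Theorems~\ref{thm:gen} and~\ref{thm:opt} give $\gamma\le4.5LD/(n\eps)$ and $\Eopt\le\eps LD$.

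The expected cost of the split updates is
\[
\sum_{p\le r}\frac{\tau}{P\alpha_p}k_p\le N+\frac{r^2}{P^2\omega^2}\le\frac5{\eps^2}+400\Big(\frac rP\Big)^2\frac1{\eps^4}.
\]
For $p>r$ we have $\sqrt{\beta_p/\alpha_p}\le(2L/D)\,b_p^{1/3}\sqrt{\Lambda_r/\eps}$. Therefore
\[
\sum_{p>r}\frac\tau{P\alpha_p}\sqrt{1+\alpha_p\beta_p}\le N+\frac\tau P\sum_{p>r}\sqrt{\frac{\beta_p}{\alpha_p}}\le\frac5{\eps^2}+3\Big(\frac{\Lambda_r}\eps\Big)^{3/2}.
\]
It remains to bound the logarithm in Lemma~\ref{lem:update}. Comparing $r$ with $P$ in \eqref{eq:C} shows that $(\Lambda_r/\eps)^{3/2}\le\eps^{-4}$. Thus $b_p\le(P\Lambda_r)^3\le P^3\eps^{-5}$ and $\alpha_p\beta_p\le P^4\eps^{-4}$ for $p>r$. Also $1/\omega\le20\eps^{-2}$. The logarithm is therefore $O(\ln(2P/\eps))$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{a:lower}
By rescaling, assume $\theta^0=0$, $D=1$ and $L=4$, so that $\beta_p=4b_p$. We write $x$ for the parameter. Suppose that in every dimension some $(\eps,K)$-stable algorithm makes at most $\cT$ calls.

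\subsubsection*{Step 1: parameters}
Let $K_1=C_0K$, where $C_0\ge10^8$ is a sufficiently large absolute constant. Set
\[
q=\frac rP,\qquad H=\Big\lfloor\Big(\frac q{800\eps}\Big)^2\Big\rfloor,\qquad Q=\lfloor q^{-2}\rfloor,\qquad M=QH,\qquad\rho=H^{-1/2},
\]
\[
\bar k=\min\Big\{\frac M{K_1^2},\frac{\sqrt{\beta_r\rho}}{100K_1}\Big\},\qquad k=\lfloor\bar k\rfloor .
\]
Then $H\ge1$ and $(1600\eps)^{-2}\le M\le(800\eps)^{-2}\le n$. Since $H$ is of order $(q/\eps)^2$, it suffices to prove
\begin{equation}\label{eq:target}
\cT\ge\max\{M/4,\ H\bar k/800\}.
\end{equation}
Our datasets consist of $M$ \emph{groups}, each of $\lfloor n/M\rfloor\ge n/(2M)$ identical examples. The remaining examples have zero loss.

The bound $\cT\ge M/4$ is classical. In $\R^M$, give group $i$ the loss $-\xi_ix_i$ for every attack, with independent uniform signs $\xi_i$. Given the transcript, the signs of unqueried groups remain uniform. If $\cT\le M/4$, the output therefore satisfies $\E\sum_i\xi_ix_i\le\sqrt M/2$, while the maximum over $\Theta$ is $\sqrt M$. The expected error is at least $1/(4\sqrt M)\ge200\eps>\eps LD$, a contradiction.

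If $k<Q$, then $H\bar k<M$ and \eqref{eq:target} follows. We may thus assume $k\ge Q$. Then $k\ge\bar k/2$, so it suffices to derive a contradiction from
\begin{equation}\label{eq:few}
\cT\le Hk/400 .
\end{equation}
Note that $M\ge C_0^2$ is now as large as we need. Define
\[
\sigma=K_1\sqrt{\frac kM},\qquad\nu=\frac\rho{1000M},\qquad\beta=\frac{10^4K_1^2k^2}\rho .
\]
From $Q\le k\le\bar k$ and $\rho^2=Q/M$ we get
\begin{equation}\label{eq:par}
M^{-1/2}\le\rho\le\sigma\le1,\qquad\beta\le\beta_r,\qquad\frac{5\sigma^2}\beta=\frac\nu{2k},\qquad\frac1\beta\le\frac{10^{-4}}{\sqrt M}.
\end{equation}
We keep these parameters fixed and let a dimension parameter $m$ tend to infinity. Put $\zeta=m^{-1/4}$. Terms $o(1)$ refer to this limit and are uniform over algorithms. We write $\iota$ for any term of size $O(Me^{-M})+o(1)$, with an absolute implied constant.

\subsubsection*{Step 2: the random instance}
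Write $x=(x_0,x_1,\dots,x_H)\in\R^{Mm}\times(\R^m)^H$. Draw the following objects independently.
\begin{itemize}
\item For each $i\in[M]$, a \emph{key} $e_i\in\R^{Mm}$, uniform among the standard basis vectors with indices $(i-1)m+1,\dots,im$. The keys are orthonormal.
\item For each \emph{block} $s\in[H]$, a vector $u_s\sim\mathcal N(0,\mathrm{Id}_m/m)$.
\item For each block, a Poisson process on $\mathcal X=2^{[M]}\times(-\infty,10M]$ with intensity $\mu(I)e^{c-2M}\,dc$. Here $\mu$ is the law of a random set that contains each element independently with probability $2^{-10}$. The finitely many points $(I_j,c_j)$ are the \emph{pieces} of the block.
\item For each piece $j$, a vector $w_j\sim\mathcal N(0,\mathrm{Id}_m/m)$. If $j$ is in block $s$, put $v_j=u_s+\sigma w_j$.
\end{itemize}
For $I\subseteq[M]$ and a piece $j$ in block $s$, define
\begin{align*}
\phi_I(x)&=\frac\rho{\sqrt M}\sum_{i\in I}\big(\ip{e_i}{x_0}-\zeta\big)_+,&
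\ell_j(x)&=\ip{v_j}{x_s}+\phi_{I_j}(x)-\nu c_j,\\
\psi_s(x)&=2\|x_s\|+\rho\max\big\{\tfrac14\|x_0\|,\ 2\|x_0\|-2\big\},&
f_s(x)&=\max\Big\{\psi_s(x),\max_{j\text{ in block }s}\ell_j(x)\Big\}.
\end{align*}
All these functions are convex. The function $\phi_I$ vanishes at $0$ and is $\rho\sqrt{|I|/M}$-Lipschitz in $x_0$.

For a convex $L_f$-Lipschitz function $f$, let $f^\beta(x)=\min_y\{f(y)+\frac\beta2\|y-x\|^2\}$, and call the minimizer $y$ the \emph{proximal point}. We use the standard facts \citep[Section 6.7 and Theorem 10.51]{beck} that $f^\beta$ is convex, $L_f$-Lipschitz and $\beta$-smooth, that $0\le f-f^\beta\le L_f^2/(2\beta)$, and that $\nabla f^\beta(x)=\beta(x-y)\in\partial f(y)$. We also use the following consequence of the definition.
\begin{quote}
\emph{Locality.} Suppose $\tilde f\le f$ are convex and agree at the proximal point of $\tilde f$ at $x$. Then this is also the proximal point of $f$, so $\tilde f^\beta$ and $f^\beta$ have the same value and gradient at $x$.
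\end{quote}

Assign each group $i$ to a block $s(i)$, with $Q$ groups per block. In the dataset $S$, the examples of group $i$ have losses
\begin{equation}\label{eq:loss}
h^p(x)=-q\sqrt Q\,\ip{e_i}{x_0}+\mathbf 1\{p\le r\}\,f_{s(i)}^\beta(x).
\end{equation}
Let $S^i$ be $S$ with the linear term deleted from the examples of group $i$. Put $\hat x=A(S)$ and $\hat x^i=A(S^i)$. The empirical risk is
\[
R_S=\frac{M\lfloor n/M\rfloor}{n}\,q\,\Phi,\qquad
\Phi(x)=-\frac\rho{\sqrt M}\sum_{i=1}^M\ip{e_i}{x_0}+\frac1H\sum_{s=1}^Hf_s^\beta(x).
\]

Call the instance \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] There are at most $\ln m$ pieces in total. In each block, the Gram matrix of $u_s$ and the $w_j$ is within $\zeta$ of the identity in operator norm.
\item[(R2)] Every piece has $c_j\ge1$.
\item[(R3)] Every block has at least $e^M/2$ pieces with $I_j=[M]$.
\end{enumerate}
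Condition (R1) fails with probability $o(1)$, since each Gram entry has variance at most $2/m$. Condition (R2) fails with probability at most $He^{1-2M}$. The count in (R3) is Poisson with mean $2^{-10M}e^{8M}\ge e^M$, so by Chebyshev's inequality (R3) fails with probability at most $4He^{-M}$. The instance is therefore regular with probability $1-\iota$. Write $\Eb X=\E[X\mathbf 1\{\text{regular}\}]$, where the expectation covers both the instance and the algorithm.

Call a piece \emph{small} if $|I_j|\le M/16$, and \emph{large} otherwise. Let $Y(x)=\rho\sum_{s=1}^H|\ip{u_s}{x_s}|$.

\begin{lemma}\label{lem:inst}
For large $m$, every regular instance has the following properties.
\begin{enumerate}
\item[(a)] The functions $\psi_s$ and $\ell_j$ are $2$-Lipschitz in $x_s$ and $2\rho$-Lipschitz in $x_0$. The losses in $S$ and $S^i$ satisfy Assumption~\ref{ass}.
\item[(b)] If $\|x_0\|\ge2$ or $\|x_s\|\ge4$, then $\ell_j(x)\le\psi_s(x)$ for every piece $j$ of block $s$.
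\item[(c)] If $j$ is a small piece of block $s$ and $\ip{w_j}{x_s}\le\nu$, then $\ell_j(x)\le\psi_s(x)$.
\item[(d)] $\E_AY(\hat x)\ge0.17$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R1), $\|v_j\|\le1.5$. This gives the Lipschitz bounds, so $f_s$ is $3$-Lipschitz. Since $q\sqrt Q\le1$ and $\beta\le\beta_r$, part (a) follows. Part (b) follows from $\ell_j(x)\le1.5\|x_s\|+\rho\|x_0\|$ and $\rho\le1$. For (c), use $\|u_s\|\le2$, $\phi_{I_j}(x)\le\rho\|x_0\|/4$, $\sigma\le1$ and $c_j\ge1$.

For (d), consider the point with $x_0=\frac45M^{-1/2}\sum_ie_i$ and $x_s=-\rho u_s/5$. Its squared norm is $0.68+o(1)$. At this point $\psi_s$ and all $\ell_j$ are at most $3\rho/5+o(1)$, and the linear term of $\Phi$ equals $-4\rho/5$. Hence $\min_\Theta\Phi\le-\rho/5+o(1)$.

Now take any $x\in\Theta$. In block $s$, average $\ell_j$ over the pieces with $I_j=[M]$. By (R1) and (R3), the average of their vectors $w_j$ has norm at most $2e^{-M/2}\le\rho/1000$. Also $\nu c_j\le\rho/100$, and $f_s-f_s^\beta\le9/(2\beta)\le\rho/1000$. Thus
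\[
f_s^\beta(x)\ge\ip{u_s}{x_s}+\frac\rho{\sqrt M}\sum_i\ip{e_i}{x_0}-0.012\rho-o(1).
\]
Since $1/H=\rho^2$, we obtain $\Phi(x)-\min_\Theta\Phi\ge\rho\,(0.18-Y(x))$. Accuracy gives $\E_A\Phi(\hat x)-\min_\Theta\Phi\le8\eps/q\le\rho/100$, which proves (d).
\end{proof}

\subsubsection*{Step 3: few calls expose few pieces}
We simulate the run on $S$ using only some of the pieces. The simulation is defined on every instance, regular or not. For this purpose, extend the algorithm to arbitrary sequences of answers, still with at most $\cT$ calls and with output in $\Theta$.

A call to an example of group $i$ with $p\le r$ is a \emph{visit} to block $s(i)$. Other calls involve only a linear term and are answered exactly. Each block has an explored region $\cO_s\subseteq\mathcal X$, initially empty. At a visit to block $s$ with query $x$, give $(I,c)\in\mathcal X$ the \emph{score} $\phi_I(x)/\nu-c$. Let $U(\lambda)\subseteq\mathcal X$ be the set where the score is at least $\lambda$.
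\begin{itemize}
\item At each of the first $k$ visits, let $\lambda$ be the highest score of a piece of block $s$ outside $\cO_s$, or $-\infty$ if there is none. Replace $\cO_s$ by $\cO_s\cup U(\lambda-1/k)$.
\item At visit $k+1$, set $\cO_s=\mathcal X$ and call the block \emph{heavy}.
\end{itemize}
Let $J_s$ be the set of large pieces of block $s$ in $\cO_s$. After updating $\cO_s$, answer the visit according to \eqref{eq:loss}, with $f_s$ replaced by
\[
\tilde f_s=\max\Big\{\psi_s,\max_{j\in J_s}\ell_j\Big\}.
\]
Let $Z$ be the number of pieces explored during the first $k$ visits, summed over the blocks.

\begin{lemma}\label{lem:count}
$\E Z\le ekH$.
\end{lemma}
\begin{proof}
Write $|\cdot|$ for the intensity measure. For any query,
\[
|U(\lambda)|=e^{-2M}\sum_I\mu(I)\exp\big(\min\{10M,\ \phi_I(x)/\nu-\lambda\}\big).
\]
This is continuous in $\lambda$, tends to $0$ as $\lambda\to\infty$, and satisfies $|U(\lambda-1/k)|\le e^{1/k}|U(\lambda)|$.

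Fix a block. Condition on the algorithm's random seed, the keys, the vectors $u_s$, and all other blocks. For each $I$, the values $c_j$ of the pieces with $I_j=I$ form a one-dimensional Poisson process with independent marks $w_j$. The simulation reads these independent processes from left to right and uses nothing outside $\cO_s$. By memorylessness, given the past, the pieces outside $\cO_s$ form a Poisson process with the original intensity.

Carry out a visit by lowering the level from $+\infty$ until a new piece is met, at level $\lambda$. The mass added up to this point is a standard exponential variable, truncated at the remaining mass. So $\cO'=\cO_s\cup U(\lambda)$ has conditional expected mass at most $|\cO_s|+1$. Lowering the level by a further $1/k$ adds mass at most
\[
(e^{1/k}-1)|U(\lambda)|\le(e^{1/k}-1)|\cO'|.
\]
The conditional expected number of pieces in this last region equals its mass.

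Let $a_l$ and $z_l$ be the expected explored mass and the expected number of explored pieces after $l\le k$ visits, or after the last visit if there are fewer. We have shown that
\[
a_l\le e^{1/k}(a_{l-1}+1),\qquad z_l\le z_{l-1}+1+(e^{1/k}-1)(a_{l-1}+1).
\]
By induction, both are at most $\sum_{i=1}^le^{i/k}\le ek$. Sum over the blocks.
\end{proof}

\begin{lemma}\label{lem:hide}
With probability $1-o(1)$, every query, proximal point and output $X$ of the simulation satisfies, in every block $s$,
\begin{equation}\label{eq:hide}
|\ip{w_j}{X_s}|\le\zeta\|X_s\|\quad(j\notin J_s),\qquad
\Big|\Big\langle\sigma u_s-\sum_{j\in J_s}w_j,\ X_s\Big\rangle\Big|\le\zeta\|X_s\|.
\end{equation}
Here $J_s$ is taken at the time when $X$ is computed.
\end{lemma}
\begin{proof}
Condition on the seed, the keys and all pairs $(I_j,c_j)$. We may assume that there are at most $\ln m$ pieces. The simulation accesses the Gaussian vectors only through the $v_j$ with $j\in\bigcup_sJ_s$.

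Fix a stage of the simulation and a set $J$ of pieces. The event that $\bigcup_sJ_s=J$ at this stage, and the value of $X$ on that event, are determined by $(v_j)_{j\in J}$. To see this, run the simulation and stop if it requests any other vector. For this fixed $J$, each vector tested in \eqref{eq:hide} is uncorrelated with $(v_j)_{j\in J}$, and hence independent of it by joint Gaussianity. Its inner product with $X_s$ thus has conditional mean zero and variance at most $(1+\ln m)\|X_s\|^2/m$.

By Chebyshev's inequality and summation over $J$, each inequality fails with probability at most $(1+\ln m)/\sqrt m$. There are at most $(2\cT+1)(H+\ln m)$ inequalities, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:faithful}
For large $m$, if the instance is regular and \eqref{eq:hide} holds throughout, the simulation coincides with the true run on $S$.
\end{lemma}
\begin{proof}
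Consider a visit to block $s$ with query $x$, and let $y$ be the proximal point of $\tilde f_s$. By locality, it suffices to show that $\ell_j(y)\le\tilde f_s(y)$ for every piece $j\notin J_s$ of this block. By Lemma~\ref{lem:inst}(b), we may assume $\|y_s\|<4$. Lemma~\ref{lem:inst}(a) then gives
\[
\|x_s\|\le4+2/\beta\le5,\qquad\|x_0-y_0\|\le2\rho/\beta .
\]
By \eqref{eq:hide}, $|\ip{w_j}{y_s}|\le4\zeta$ for $j\notin J_s$. Lemma~\ref{lem:inst}(c) therefore settles all small pieces.

Let $j\notin J_s$ be large. It is still unexplored, so this is one of the first $k$ visits. Let $j_0$ be the previously unexplored piece whose score defined $\lambda$. Then
\begin{equation}\label{eq:gap}
\phi_{I_{j_0}}(x)-\nu c_{j_0}\ge\phi_{I_j}(x)-\nu c_j+\nu/k .
\end{equation}
The piece $j_0$ is either small or now in $J_s$. In both cases $\ell_{j_0}(y)\le\tilde f_s(y)$. It remains to prove $\ell_j(y)\le\ell_{j_0}(y)$.

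We first claim that
\begin{equation}\label{eq:shift}
\ip{w_{j_0}}{y_s}\ge-\sigma/\beta-o(1).
\end{equation}
This is clear if $y_s=0$. Otherwise, $\beta(x-y)\in\partial\tilde f_s(y)$ gives
\[
\beta(x_s-y_s)=2a_0\frac{y_s}{\|y_s\|}+\sum_{l\in J_s}a_lv_l
\]
for non-negative weights that sum to one. Thus $y_s$ equals $x_s-\beta^{-1}\sum_{l\in J_s}a_lv_l$ times a factor in $(0,1]$. The piece $j_0$ was unexplored when $x$ was computed, so $\ip{w_{j_0}}{x_s}\ge-5\zeta$. By (R1), $\ip{w_{j_0}}{v_l}\le\sigma+o(1)$ for every $l$. This proves \eqref{eq:shift}.

Each $\phi_I$ changes by at most $2\rho^2/\beta$ between $x$ and $y$, and the term $\ip{u_s}{y_s}$ is common to both pieces. By \eqref{eq:gap}, \eqref{eq:shift} and \eqref{eq:par},
\[
\ell_{j_0}(y)-\ell_j(y)\ge\frac\nu k-\frac{4\rho^2+\sigma^2}\beta-o(1)\ge\frac\nu{2k}-o(1)>0 .\qedhere
\]
\end{proof}

\subsubsection*{Step 4: the output depends on individual groups}
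Define the seminorms
\[
W(x)=\Big(\sum_s\sum_{j\text{ in block }s}\ip{w_j}{x_s}^2\Big)^{1/2},\qquad
W_i(x)=\Big(\sum_s\sum_{j\text{ in block }s}\mathbf 1\{i\in I_j\}\ip{w_j}{x_s}^2\Big)^{1/2}.
\]
On a regular instance they are $2$-Lipschitz, and hence at most $2$ on $\Theta$.

\begin{lemma}\label{lem:with}
For large $m$,
\[
\Eb W(\hat x)\ge\frac{0.009K_1}{\sqrt M},\qquad
\frac1M\sum_{i=1}^M\Eb W_i(\hat x)\ge\frac1{16}\Eb W(\hat x)-o(1).
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:faithful}. By \eqref{eq:few}, at most $H/400$ blocks are heavy. By Cauchy--Schwarz, they contribute at most $0.05+o(1)$ to $Y(\hat x)$. In the other blocks, the sets $J_s$ have at most $Z$ elements in total. The second inequality of \eqref{eq:hide} and Cauchy--Schwarz give
\[
\sigma\sum_{s\text{ not heavy}}|\ip{u_s}{\hat x_s}|\le\sqrt Z\,W(\hat x)+o(1).
\]
If $Z\le100kH$, it follows that $Y(\hat x)\le0.05+10\sqrt k\,W(\hat x)/\sigma+o(1)$.

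By Lemma~\ref{lem:count}, the event $Z>100kH$ has probability at most $e/100$. On every regular instance, $Y\le1+o(1)$ on $\Theta$. Lemmas~\ref{lem:inst}(d) and~\ref{lem:hide} therefore give
\[
0.17-\iota\le\Eb Y(\hat x)\le0.05+\frac e{100}+\frac{10\sqrt k}\sigma\,\Eb W(\hat x)+o(1).
\]
Since $\sigma/\sqrt k=K_1/\sqrt M$, the first claim follows.

Let $W_{\rm sm}$ be defined like $W$, using only the small pieces. These never belong to $J_s$, so $W_{\rm sm}(\hat x)=o(1)$ on the event of Lemma~\ref{lem:faithful}. Since $W_i\le W$ and $W_{\rm sm}\le W$,
\[
W\sum_iW_i\ge\sum_iW_i^2\ge\frac M{16}\big(W^2-W_{\rm sm}^2\big)\ge\frac M{16}W\,(W-W_{\rm sm}).
\]
Hence $\frac1M\sum_iW_i\ge(W-W_{\rm sm})/16$, which also holds when $W=0$. Taking expectations proves the second claim.
\end{proof}

\begin{lemma}\label{lem:without}
For every $i\in[M]$, \ $\Eb W_i(\hat x^i)\le\frac1{32}\Eb W(\hat x^i)+\iota$.
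\end{lemma}
\begin{proof}
We use a second simulation. Run the algorithm on $S^i$ with all pieces present, but with each $\phi_{I_j}$ replaced by $\phi_{I_j\setminus\{i\}}$. Let $\tilde x$ be its output. This run uses neither $e_i$ nor the bits $\mathbf 1\{i\in I_j\}$.

Each proximal point $y$ of this run is independent of $e_i$, so $\E[\ip{e_i}{y_0}^2\mid y]\le\|y_0\|^2/m$. With probability $1-o(1)$, all these points satisfy $|\ip{e_i}{y_0}|\le\zeta\|y_0\|/2$. Suppose this holds and the instance is regular. If $\|y_0\|<2$, the deleted summand vanishes at $y$. If $\|y_0\|\ge2$, both the original and the modified $f_s$ equal $\psi_s$ at $y$, by Lemma~\ref{lem:inst}(b). The modified function is at most the original one everywhere. Locality therefore gives $\tilde x=\hat x^i$.

By the product form of $\mu$, the bits $\mathbf 1\{i\in I_j\}$ are independent Bernoulli$(2^{-10})$ variables given everything else. The conditional mean of $W_i(\tilde x)^2$ is thus $2^{-10}W(\tilde x)^2$. By Jensen's inequality,
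\[
\E\min\{W_i(\tilde x),2\}\le\E\min\{W(\tilde x)/32,\ 2\}.
\]
Outside an event of probability $\iota$, the instance is regular, $\tilde x=\hat x^i$, and neither truncation has any effect. The claim follows.
\end{proof}

\subsubsection*{Step 5: conclusion}
Fix a regular instance and $F\in\{W,W_1,\dots,W_M\}$. The test example with $h^1=F^\beta$ and $h^p=0$ for $p>1$ satisfies Assumption~\ref{ass}, and $0\le F-F^\beta\le2/\beta$. The datasets $S$ and $S^i$ differ in at most $n/M$ examples. Replacing these one at a time, and using \eqref{eq:goal}, \eqref{eq:par} and $1/\eps\le1600\sqrt M$, gives
\[
|\E_AF(\hat x)-\E_AF(\hat x^i)|\le\frac nM\cdot\frac{4K}{n\eps}+\frac2\beta\le\frac{6401K}{\sqrt M}=:\Delta .
\]
The same bound holds for $\Eb$. Apply it to $W_i$ and then to $W$, together with Lemmas~\ref{lem:with} and~\ref{lem:without}:
\begin{align*}
\frac1{16}\Eb W(\hat x)&\le\frac1M\sum_i\Eb W_i(\hat x^i)+\Delta+\iota\\
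&\le\frac1{32M}\sum_i\Eb W(\hat x^i)+\Delta+\iota
\le\frac1{32}\big(\Eb W(\hat x)+\Delta\big)+\Delta+\iota .
\end{align*}
Thus $\Eb W(\hat x)\le33\Delta+\iota<3\cdot10^5K/\sqrt M$ when $C_0$ and $m$ are large. Lemma~\ref{lem:with} gives $\Eb W(\hat x)\ge9\cdot10^5K/\sqrt M$. This contradiction refutes \eqref{eq:few} and proves \eqref{eq:target}.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{a:cor}
For the lower bound, maximize Theorem~\ref{thm:lower} over $r$ and apply Lemma~\ref{lem:group}.

For the upper bound, use Theorem~\ref{thm:upper} with accuracy $\eps/2$. The number of calls depends only on the sequence $(p_t)$, which is independent of the data. Before making any call, redraw this sequence until its cost is at most twice the expected cost. This conditions on an event of probability at least $1/2$.

The optimization gap on the ball $\Theta$ and the distance $\|A(S)-A(S')\|$ are non-negative, so conditioning at most doubles their expectations. The resulting algorithm is $(\eps,20)$-stable. Since $\cC(\eps/2)\le16\,\cC(\eps)$ and $P\le1/\eps$, it makes $O(\cC(\eps)\ln(1/\eps))$ calls on every run.\qed

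\end{document}
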